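# Computing the Resolvent of Composed Operators in Hilbert Spaces at a Rate Set by the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be maximally monotone, $A$ bounded and linear, and $U$ self-adjoint and strongly positive. Yang, Tang and Zhu proved that a Krasnoselskii–Mann iteration converges strongly to the resolvent of $U^{-1}A^*TA$. Accelerated primal–dual methods reach the error $O(1/N)$ with $N$ evaluations of resolvents of $T$. We show that, if a dual solution of norm at most $R$ exists, then $O(N)$ evaluations suffice for the error $R\eta(N)/N$. Here $\eta(N)=\sup_j(e^{-N}s_1\cdots s_j)^{1/j}$, and the $s_j$ are the singular values of $AU^{-1/2}$. This error is $o(1/N)$ for every compact $A$, and it is $O(N^{-1-p})$ when $s_j=O(j^{-p})$. For every fixed $A$ and $U$ such that $0$ lies in the essential spectrum of $AU^{-1}A^*$, we prove that the number of evaluations is optimal among deterministic methods up to an absolute factor. A variant needs no knowledge of $R$ and converges strongly in both the primal and the dual variable. Only evaluations of resolvents of $T$ are counted, and the auxiliary computations are substantial.

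## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $T:H_2\to2^{H_2}$ be maximally monotone. Let $U$ be a bounded self-adjoint operator on $H_1$ with $U\succcurlyeq\alpha I$ for some $\alpha>0$. Given $x\in H_1$, we study the problem

$$\text{find } u^*\in H_1\quad\text{such that}\quad 0\in U(u^*-x)+A^*TAu^*. \tag{1}$$

Its solution, when it exists, is unique and equals $J_{U^{-1}A^*TA}(x)$. Put $G=AU^{-1}A^*$. We call $v^*\in H_2$ a *multiplier* if

$$v^*\in T(Ax-Gv^*). \tag{2}$$

Problem (1) is solvable exactly when a multiplier exists, and then $u^*=x-U^{-1}A^*v^*$. This is the case for every $x$ if $A^*TA$ is maximally monotone.

Micchelli et al. [2] and Moudafi [3] treated the case $U=I$ by a fixed point method. For general $U$, Yang, Tang and Zhu [1] used the operator

$$\mathcal Q_\lambda y=(I-J_{\frac1\lambda T})(Ax+y-\lambda Gy). \tag{3}$$

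Their main result, [1, Theorem 2], assumes that $A^*TA$ is maximally monotone and that $0<\lambda<2\alpha/\|A\|^2$. It states that suitably relaxed iterates $y_k$ of $\mathcal Q_\lambda$ converge weakly and that $x-\lambda U^{-1}A^*y_k$ converges strongly to $u^*$. No rate is given. Adly and Le [4] later studied a two-parameter version and obtained linear convergence when $AA^*$ is strongly positive. Larger relaxation parameters follow from the work of Condat et al. [5], and other splitting methods for resolvents are developed in [6].

The best general rate known to us is $O(1/N)$ after $N$ evaluations of resolvents of $T$. For subdifferentials, see Chambolle and Pock [7] and Beck and Teboulle [8]. For monotone operators, see Boţ et al. [9] and, in the case of sums, Matsushita [10]. These bounds involve $A$ only through its norm. Two special cases suggest that the rest of the spectrum should matter. For linear equations, Krylov methods profit from decaying singular values. In finite dimensions, cutting plane methods solve monotone problems at a linear rate that depends on the dimension [11].

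In this paper, we determine how the spectrum affects the number of evaluations for nonlinear $T$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $AU^{-1/2}$, defined by the min–max formula, and set

$$\eta(N)=\sup_{j\ge1}\big(e^{-N}s_1s_2\cdots s_j\big)^{1/j}. \tag{4}$$

For compact $A$, this is the expression for the entropy numbers found by Gordon, König and Schütt [12]. Errors are measured in the norm $\|u\|_U=\langle u,Uu\rangle^{1/2}$. We prove the following.

1. If a multiplier of norm at most a given $R$ exists, then $15000N$ evaluations of the operators (3) suffice for the error $R\eta(N)/N$ (Theorem 1).
2. If (1) is merely solvable, the same rate holds asymptotically without knowledge of $R$, and the dual iterates converge strongly (Theorem 2).
3. If $0$ lies in the essential spectrum of $G$, then every deterministic method with $N$ evaluations has worst-case error at least $10^{-4}R\eta(6N)/N$ (Theorem 3). This holds for the given $A$, $U$ and $x$, even when the method knows them completely.

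Several ingredients come from earlier work. The inequality in Lemma 3 is of the kind used in He's projection and contraction methods [13]. Cutting through a centroid is due to Levin [14] and Newman [15]. Centroids of log-concave distributions appear in learning theory in [16], and our relative entropy estimate is a change of measure of the type common in that field. Theorem 2 uses the shrinking projection idea of [17]. The nested intervals in Lemma 5 follow the resisting oracle of Nemirovsky and Yudin [18]. To our knowledge, the new elements are the transfer of a density between accuracy levels in Algorithm 1 and the monotone operators constructed for the lower bound.

Section 2 contains the tools we need. Section 3 presents the algorithms and the lower bound. Section 4 evaluates the bounds for particular spectra, for scaled proximity operators and for sums of operators. Section 5 lists open questions.

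## 2. Preliminaries

We write $J_T=(I+T)^{-1}$, $a_+=\max\{a,0\}$ and $\ln_+a=\ln\max\{a,1\}$. For a positive semidefinite operator $D$, we put $\|v\|_D=\langle v,Dv\rangle^{1/2}$. If $v^*$ is a multiplier and $u=x-U^{-1}A^*v$, then

$$\|u-u^*\|_U=\|v-v^*\|_G. \tag{5}$$

Diameters of subsets of $H_2$ are always taken in the seminorm $\|\cdot\|_G$, with $\operatorname{diam}\varnothing=0$. A continuous monotone map defined on a whole Hilbert space is maximally monotone [19].

The singular values are given by

$$s_j=\sup_{\dim X=j}\ \min_{v\in X,\ \|v\|=1}\|v\|_G,$$

with $s_j=0$ for $j>\dim H_2$. By the min–max principle, for $t>0$ the spectral subspace of $G$ for $(t^2,\infty)$ has dimension $\#\{j:s_j>t\}$, where both may be infinite. The limit $s_\infty=\lim s_j$ vanishes exactly when $A$ is compact.

**Lemma 1.** *Let $N,t>0$. Then the following hold:*

*(i) $\eta(N)\le t$ if and only if $\sum_j\ln_+(s_j/t)\le N$;*

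*(ii) $e^{-N}s_1\le\eta(N)\le s_1$, and $\eta(N)$ decreases to $s_\infty$ as $N\to\infty$.*

**Proof.** The inequality $\eta(N)\le t$ means that $\sum_{i\le j}\ln(s_i/t)\le N$ for all $j$. Since the $s_j$ are nonincreasing, this gives (i). The bounds in (ii) are immediate. Letting $j\to\infty$ in (4) gives $\eta(N)\ge s_\infty$. For $t>s_\infty$ the sum in (i) is finite, so $\eta(N)\le t$ for large $N$. □

**Lemma 2.** (Prékopa, Grünbaum; see [20]) *Let $\pi$ be a log-concave probability density on a finite-dimensional space.*

*(i) The image of $\pi$ under a surjective affine map has a log-concave density.*

*(ii) Every closed half-space that contains the centroid of $\pi$ has probability at least $1/e$.*

For probability densities $\nu$ and $\pi$, let $\mathrm{KL}(\nu\,\|\,\pi)=\int\nu\ln(\nu/\pi)$. This quantity is nonnegative and additive over products. It does not increase when the same measurable map is applied to both distributions. For two standard Gaussian densities, it equals half the squared distance between their means.

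## 3. A Localization Method for the Resolvent of Composed Operators

Each evaluation of (3) restricts the position of the multipliers to a convex set. We first choose the evaluation points so that the intersection of these sets shrinks quickly. We then remove the need for a bound on the multiplier, and finally prove the lower bound.

### 3.1. The Algorithm and Its Rate

For $c\in H_2$ and $\lambda>0$, define

$$g=c-\lambda\mathcal Q_\lambda(c/\lambda),\qquad q(v)=\|v-c\|_G^2+\frac1\lambda\langle v-c,(I+\lambda G)g\rangle+\frac1\lambda\|g\|^2. \tag{6}$$

We call the closed convex set $\{q\le0\}$ the *cut at $(c,\lambda)$*. It costs one evaluation of a resolvent of $T$.

**Lemma 3.** *Every cut contains every multiplier. If $g=0$, then $c$ is a multiplier.*

**Proof.** By (3), $c-g\in T(Ax-Gc+g/\lambda)$, which proves the second claim. Comparing this inclusion with (2) and using monotonicity, we get

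$$0\ge\big\langle v^*-c+g,\ G(v^*-c)+g/\lambda\big\rangle=q(v^*).\qquad\square$$

Fix an integer $N\ge1$ and a number $R>0$. Let $t=\eta(N)$, and let $n\ge0$ be the least integer with $2^nt\ge Ns_1$. For $0\le i\le n$, put

$$\varepsilon_i=\frac{4^iRt}{N},\qquad K_i=\frac N{2^i},\qquad \lambda_i=\frac{N}{8^it^2},\qquad |h|_i=\frac{4\sqrt{K_i}}R\,\|(I+\lambda_iG)h\|.$$

These parameters satisfy

$$\lambda_i\varepsilon_i^2=\frac{R^2}{K_i},\qquad 2^it\lambda_i\varepsilon_i=R,\qquad |h|_i\le|h|_{i-1}\le8\sqrt2\,|h|_i\quad(i\ge1). \tag{7}$$

Let $E_i$ be the spectral subspace of $G$ for $(4^{i+1}t^2,\infty)$. Let $d_i$ be its dimension and $\Pi_i$ the orthogonal projection onto it. Then $\{0\}=E_n\subset\cdots\subset E_0$. Each $\Pi_i$ commutes with $G$, so it is also orthogonal for all the Hilbert norms $|\cdot|_k$. Lemma 1 gives

$$\sum_{i=0}^nd_i\le\sum_j\frac{\ln_+(s_j/t)}{\ln2}\le\frac N{\ln2},\qquad n+1\le\log_2N+\frac N{\ln 2}+2\le4N. \tag{8}$$

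For a finite-dimensional subspace $X$ and $w\in X$, let $\gamma_i(X,w)$ be the Gaussian density on $X$ proportional to $\exp(-|v-w|_i^2/2)$.

**Algorithm 1.** Start with $\mathcal L=\{v:\|v\|\le R\}$ and the unit mass $p_n$ on $E_n=\{0\}$. For $i=n,n-1,\dots,0$, perform the following *phase $i$*.

*Step 1.* Choose $b\in\mathcal L$, and set $\bar v=b$ and $\Psi=0$. On the space $X$ specified below, define

$$\pi=p_i\otimes\gamma_i(X\cap E_i^\perp,\ b-\Pi_ib),\qquad Z_\Psi=\int e^{-\Psi}\pi,\qquad \pi_\Psi=e^{-\Psi}\pi/Z_\Psi.$$

*Step 2.* While $\operatorname{diam}\mathcal L>\varepsilon_i$, let $c$ be the centroid of $\pi_\Psi$ and intersect $\mathcal L$ with the cut at $(c,\lambda_i)$. If the diameter still exceeds $\varepsilon_i$, call this cut *retained*. In that case, replace $\bar v$ by the midpoint of two points of $\mathcal L$ at $G$-distance greater than $\varepsilon_i$, and add to $\Psi$ the convex function

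$$\psi(v)=\left(1+\frac{\sqrt{2K_i}}{R\|g\|}\,\langle v-c,(I+\lambda_iG)g\rangle\right)_+. \tag{9}$$

*Step 3.* If $i=0$ or $\mathcal L=\varnothing$, stop. Otherwise, let $p_{i-1}$ be the image of $\pi_\Psi$ under $v\mapsto\Pi_{i-1}(2v-\bar v)$.

Here $X$ is any finite-dimensional subspace that contains $E_0$, $b$, and the vectors $(I+\lambda_iG)^{-1}g$ of the cuts retained so far in the phase. Up to scalar factors, these vectors represent the linear functionals in (9) for the inner product of $|\cdot|_i$. Enlarging $X$ therefore only multiplies $\pi_\Psi$ by an independent centered Gaussian factor. Thus $c$, $Z_\Psi$ and $p_{i-1}$ do not depend on $X$.

A cut with $g=0$ has diameter zero and is never retained, so (9) is well defined. All densities are log-concave by Lemma 2(i). Each phase makes at most one cut that is not retained.

**Lemma 4.** *Suppose that, at the start of phase $i$,*

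$$\operatorname{diam}\mathcal L\le4\varepsilon_i\quad\text{and}\quad \mathrm{KL}\big(\gamma_i(E_i,\Pi_iv)\,\|\,p_i\big)\le B_i\ \text{ for all }v\in\mathcal L. \tag{10}$$

*Then the number $M_i$ of retained cuts is finite, and $B_i':=B_i+800K_i-M_i/9\ge0$. If phase $i-1$ is started, it satisfies (10) with $B_{i-1}=B_i'+4d_{i-1}$.*

**Proof.** Consider the state of the algorithm just after the $M$-th retained cut, or just after Step 1 if $M=0$. Let $\mathcal L'$ be the current set. It is convex and contains $\bar v$. Take any $v\in\mathcal L'$ and put $w=(v+\bar v)/2\in\mathcal L'$. Enlarge $X$ to contain $w$, and set $\nu=\gamma_i(X,w)$. We estimate the three terms in

$$\mathrm{KL}(\nu\,\|\,\pi_\Psi)=\mathrm{KL}(\nu\,\|\,\pi)+\int\Psi\,\nu+\ln Z_\Psi. \tag{11}$$

*First term.* The vector $h=(I-\Pi_i)(w-b)$ satisfies $\|h\|\le2R$ and $\|h\|_G\le4\varepsilon_i$. Since $h\in E_i^\perp$, (7) gives

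$$\lambda_i\|Gh\|\le\lambda_i2^{i+1}t\,\|h\|_G\le8R.$$

Hence $|h|_i\le40\sqrt{K_i}$, and

$$\mathrm{KL}(\nu\,\|\,\pi)=\mathrm{KL}\big(\gamma_i(E_i,\Pi_iw)\,\|\,p_i\big)+\tfrac12|h|_i^2\le B_i+800K_i.$$

*Second term.* Consider one of the $M$ retained cuts. We have $\bar v=(v'+v'')/2$ with $v',v''\in\mathcal L'$ and $\|v'-v''\|_G>\varepsilon_i$. Therefore

$$q(\bar v)=\tfrac12q(v')+\tfrac12q(v'')-\tfrac14\|v'-v''\|_G^2\le-\tfrac14\varepsilon_i^2.$$

By convexity, $q(w)\le-\varepsilon_i^2/8$. It follows from (6) and (7) that

$$\langle w-c,(I+\lambda_iG)g\rangle\le-\frac{R^2}{8K_i}-\|g\|^2\le-\frac{R\|g\|}{\sqrt{2K_i}}.$$

Under $\nu$, the expression in parentheses in (9) is thus Gaussian with nonpositive mean. The functional $\langle\cdot,(I+\lambda_iG)g\rangle$ has norm $R\|g\|/(4\sqrt{K_i})$ with respect to $|\cdot|_i$, so the standard deviation of that expression is $\sqrt2/4$. Consequently,

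$$\int\psi\,\nu\le\frac1{4\sqrt\pi}<0.142,$$

where $\pi$ in this one formula is the usual constant.

*Third term.* We have $\psi\ge0$ everywhere, and $\psi\ge1$ on a half-space containing the centroid $c$. By Lemma 2(ii), each retained cut multiplies $Z_\Psi$ by at most $1-e^{-1}+e^{-2}<e^{-0.264}$.

Since $0.264-0.142>1/9$, identity (11) yields

$$0\le\mathrm{KL}(\nu\,\|\,\pi_\Psi)\le B_i+800K_i-M/9. \tag{12}$$

This proves that $M_i$ is finite and that $B_i'\ge0$.

Now suppose that phase $i-1$ is started, and take $M=M_i$. The new set $\mathcal L$ lies in $\mathcal L'$ and has diameter at most $\varepsilon_i=4\varepsilon_{i-1}$. The map in Step 3 sends $\nu$ to the Gaussian density $\nu'$ on $E_{i-1}$ proportional to $\exp(-|\cdot-\Pi_{i-1}v|_i^2/8)$. By (12),

$$\mathrm{KL}(\nu'\,\|\,p_{i-1})\le B_i'.$$

Put $\nu''=\gamma_{i-1}(E_{i-1},\Pi_{i-1}v)$. By (7), $\nu'$ is the convolution of $\nu''$ with a centered Gaussian, and the entropies of $\nu'$ and $\nu''$ differ by at most $d_{i-1}\ln(16\sqrt2)\le4d_{i-1}$. Since $-\ln p_{i-1}$ is convex, Jensen's inequality gives

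$$-\int\nu''\ln p_{i-1}\le-\int\nu'\ln p_{i-1}.$$

Hence $\mathrm{KL}(\nu''\,\|\,p_{i-1})\le B_i'+4d_{i-1}$, as required. □

**Theorem 1.** *Let $T$ be maximally monotone, let $N\ge1$ be an integer, and let $R>0$. Then the following hold:*

*(i) Algorithm 1 stops after at most $15000N$ evaluations of resolvents of $T$, and its final set satisfies $\operatorname{diam}\mathcal L\le R\eta(N)/N$;*

*(ii) if a multiplier of norm at most $R$ exists, then $\mathcal L\ne\varnothing$, and every $v\in\mathcal L$ satisfies*

$$\big\|x-U^{-1}A^*v-J_{U^{-1}A^*TA}(x)\big\|_U\le\frac{R\,\eta(N)}N.$$

**Proof.** (i) Initially, $\operatorname{diam}\mathcal L=2Rs_1\le4\varepsilon_n$, so (10) holds with $B_n=0$. Apply Lemma 4 to each phase performed, and use $B_i'\ge0$ in the last one. By (8),

$$\sum_iM_i\le9\Big(800\sum_iK_i+4\sum_id_i\Big)\le9\,(1600+6)N.$$

There are at most $n+1\le4N$ other cuts, so the total is below $15000N$. The final set is empty or has diameter at most $\varepsilon_0=R\eta(N)/N$.

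(ii) By Lemma 3, the multiplier belongs to $\mathcal L$. The estimate follows from (i) and (5). □

### 3.2. Convergence without a Bound on the Multiplier

**Algorithm 2.** Choose any $R_0>0$ and set $v_0=0$. At stage $k=1,2,\dots$, make the cut at $(v_{k-1},1)$. Then run Algorithm 1 with

$$N=2^k,\qquad R=R_k:=\max\{R_0,\,2\|v_{k-1}\|\}.$$

Let $C_k$ be the intersection of all cuts made in stages $1,\dots,k$. Let $v_k$ be the point of least norm in $C_k$, and set $u_k=x-U^{-1}A^*v_k$.

**Theorem 2.** *Suppose that (1) has a solution $u^*$. Then Algorithm 2 is well defined, its first $k$ stages use at most $31000\cdot2^k$ evaluations, and the following hold:*

*(i) $\{v_k\}$ converges strongly to the multiplier $v^\dagger$ of least norm;*

*(ii) $\{u_k\}$ converges strongly to $u^*$, and for all sufficiently large $k$,*

$$\|u_k-u^*\|_U\le\max\{R_0,2\|v^\dagger\|\}\,\frac{\eta(2^k)}{2^k}.$$

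**Proof.** The count follows from Theorem 1(i). The sets $C_k$ are closed, convex and decreasing, and they contain every multiplier. Thus $v_k$ exists, and $\|v_k\|$ is nondecreasing and bounded.

(i) For $l\ge k$, the projection inequality gives $\|v_l-v_k\|^2\le\|v_l\|^2-\|v_k\|^2$. Hence $v_k$ converges strongly to the point $v^\dagger$ of least norm in $\bigcap_kC_k$. Since $v_k$ lies in the cut at $(v_{k-1},1)$, formula (6) implies

$$\|v_{k-1}-\mathcal Q_1v_{k-1}\|\le\|I+G\|\,\|v_k-v_{k-1}\|\to0.$$

The operator $\mathcal Q_1$ is continuous, so $v^\dagger=\mathcal Q_1v^\dagger$. By Lemma 3, $v^\dagger$ is a multiplier.

(ii) For large $k$ we have $\|v_k\|\le\|v^\dagger\|\le R_k\le\max\{R_0,2\|v^\dagger\|\}$. Then $v_k$ and $v^\dagger$ both belong to the final set $\mathcal L$ of stage $k$. Apply Theorem 1(i) and (5). □

**Remark 1.** Algorithm 2 accesses $T$ through the same operators (3) as the iteration of [1], although with varying $\lambda$. Compared with [1, Theorem 2], maximal monotonicity of $A^*TA$ is replaced by solvability at the given $x$, the dual convergence is strong, and there is a rate. By Lemma 1, this rate is never worse in order than the $O(1/N)$ of [7–10], and it is strictly better for every compact $A$. The price is the auxiliary work: spectral projections, linear solves, centroids, diameter tests and projections. We make no claim about its arithmetic cost.

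### 3.3. Optimality of the Rate

By a *method with $N$ evaluations* we mean a deterministic procedure that knows $A$, $U$, $x$ and $R$, evaluates $J_{\tau T}(y)$ at no more than $N$ adaptively chosen pairs $(\tau,y)\in(0,\infty)\times H_2$, and returns a point $\hat u\in H_1$. All other computations are free. We assume that $0$ lies in the essential spectrum of $G$, that is:

> **(S)** For every $\delta>0$, the spectral subspace of $G$ for $[0,\delta]$ is infinite-dimensional.

Condition (S) holds if $A$ is compact and $\dim H_2=\infty$. It also holds if $\ker A^*$ is infinite-dimensional, or if the range of $A$ is not closed. Some condition is needed: when $G=LI$, the map $\mathcal Q_{1/L}$ is constant and one evaluation solves (1).

We first construct a hard problem for *forward* evaluations in $\mathbb R^d$. For a function $f$ and two points $w,w'$, write $\Delta f=f(w)-f(w')$ and $\Delta w=w-w'$.

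**Lemma 5.** *Let $n_1,\dots,n_d$ be positive integers with sum $2N$, and let $D=\operatorname{diag}(D_j)$ with $D_j=256N4^{n_j}$. There is a family $\mathcal F$ of maps $\Phi:\mathbb R^d\to\mathbb R^d$ with the following properties:*

*(i) $\langle\Delta w,\Delta\Phi\rangle\ge2\|\Delta w\|^2+\|\Delta\Phi\|_{D^{-1}}^2$ for all $w,w'$;*

*(ii) each $\Phi$ has a zero $w^\Phi$ with $|w^\Phi_j|\le4^{n_j}$ for all $j$;*

*(iii) for every deterministic procedure that evaluates $\Phi$ at $N$ adaptively chosen points, there are $\Phi,\Phi'\in\mathcal F$ that give the same answers and satisfy $\|w^\Phi-w^{\Phi'}\|\ge6\sqrt N$.*

**Proof.** Give each coordinate $j$ a level $l_j$, a center $c_j$ and the interval $[c_j-4^{l_j},c_j+4^{l_j}]$. Initially, $l_j=n_j$ and $c_j=0$. A *move* selects a coordinate $j$ with $l:=l_j\ge1$ and a sign $\varsigma\in\{-1,1\}$. If it is the $k$-th move, it defines

$$\ell_k(w)=2^l\big(\varsigma(w_j-c_j)+\tfrac12\cdot4^l\big),\qquad \tau_k=\tfrac12\cdot8^l,\qquad \delta_k=-\tfrac34\,\varsigma\,4^l\,\mathbf e_j.$$

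It then replaces $c$ by $c+\delta_k$ and $l_j$ by $l-1$. The new interval lies in the old one, and $\ell_k(w)\le0$ whenever $w_j$ is in the new interval.

For each sequence of $2N$ moves, define

$$m_0=0,\qquad r_k=(\ell_k-m_{k-1})_+,\qquad m_k=m_{k-1}+r_k,\qquad \omega_k=3(2N+1-k).$$

Thus $m_k=\max\{0,\ell_1,\dots,\ell_k\}$. Set

$$\zeta=\sum_{k=1}^{2N}\Big(1-\frac{m_k}{\tau_k}\Big)_+\delta_k,\qquad \xi=\sum_{k=1}^{2N}\omega_kr_k\nabla\ell_k,\qquad \Phi(w)=8\big(w-\zeta(w)+\xi(w)\big).$$

Let $\mathcal F$ consist of all these maps.

(i) Since $a\mapsto a_+$ is firmly non-expansive, $\Delta r_k(\Delta\ell_k-\Delta m_{k-1})\ge(\Delta r_k)^2$. Therefore

$$\Delta r_k\,\Delta\ell_k\ge\Delta r_k\,\Delta m_k=\tfrac12\big((\Delta r_k)^2+(\Delta m_k)^2-(\Delta m_{k-1})^2\big).$$

Put $\Omega=\sum_k\omega_k(\Delta r_k)^2$. Multiplying by $\omega_k$ and summing by parts, we obtain

$$\langle\Delta w,\Delta\xi\rangle\ge\tfrac12\Omega+\tfrac32\sum_k(\Delta m_k)^2. \tag{13}$$

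Each pair of a coordinate and a level occurs in only one move. A move at level $l$ has $\|\delta_k\|/\tau_k=\frac32\cdot2^{-l}$ and $\|\nabla\ell_k\|=2^l$, and $\omega_k\le6N$. The Cauchy–Schwarz inequality in each coordinate therefore gives

$$\|\Delta\zeta\|^2\le\tfrac34\sum_k(\Delta m_k)^2,\qquad (\Delta\xi_j)^2\le8N4^{n_j}\sum_{k\text{ selects }j}\omega_k(\Delta r_k)^2. \tag{14}$$

Let $Y=\|\Delta w\|+\|\Delta\zeta\|$. We have $a^2-ab+2b^2=\frac7{16}(a+b)^2+\frac1{16}(3a-5b)^2$ for all real $a,b$. Hence (13) and (14) imply

$$\langle\Delta w,\Delta\Phi\rangle\ge\tfrac72Y^2+4\Omega.$$

On the other hand, $D_j\ge1024$ and (14) give

$$\|\Delta\Phi\|_{D^{-1}}^2\le128\Big(\frac{Y^2}{1024}+\frac\Omega{32}\Big)=\tfrac18Y^2+4\Omega.$$

These two estimates prove (i).

(ii) The final center $w^\Phi=\sum_k\delta_k$ lies in all the intervals. Hence every $m_k$ vanishes at $w^\Phi$, and $\Phi(w^\Phi)=0$.

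(iii) We make the $i$-th move when the $i$-th query $w$ arrives. For each coordinate with $l_j\ge1$, let

$$\Gamma_j=2^{l_j}\big(|w_j-c_j|+\tfrac12\cdot4^{l_j}\big).$$

Select a coordinate attaining the maximum $\Gamma$ of these numbers, and choose the sign so that $\ell_i(w)=\Gamma$.

Consider any possible later move $k$, on a coordinate $j$ at level $l$. Let $l_j$ and $c_j$ denote the values just before move $i$. Then $\tau_k\le\Gamma_j$. If $l=l_j$, the center is unchanged and $\ell_k(w)\le\Gamma_j$. If $l<l_j$, the nesting of the intervals gives

$$\ell_k(w)\le2^{l_j-1}\big(|w_j-c_j|+4^{l_j}\big)\le\Gamma_j.$$

Since $m_i(w)\ge\Gamma$, all terms of $\zeta(w)$ and $\xi(w)$ with $k>i$ vanish. Thus $\Phi(w)$ is determined by the first $i$ moves, and we return this value.

After $N$ queries, the remaining levels have sum $N$. Complete the sequence once with all signs $+1$ and once with all signs $-1$. The resulting maps give the same answers, and their zeros have coordinates $c_j\mp(4^{l_j}-1)$. Since $(4^l-1)^2\ge9l$ for every integer $l\ge0$, the zeros are at distance at least $6\sqrt N$. □

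We now embed these maps into monotone operators whose resolvents, for every step size, reveal only one value of $\Phi$.

**Theorem 3.** *Let $A$ and $U$ satisfy (S), let $x\in H_1$, let $R>0$, and let $N\ge1$. For every method with $N$ evaluations, there is a Lipschitz continuous monotone map $T:H_2\to H_2$ that has a multiplier of norm at most $R$ and satisfies*

$$\big\|\hat u-J_{U^{-1}A^*TA}(x)\big\|_U\ge10^{-4}\,\frac{R\,\eta(6N)}N.$$

*In particular, both $T$ and $A^*TA$ are maximally monotone.*

**Proof.** After translating the argument of $T$, we may assume that $Ax=0$.

*Choice of coordinates.* Put $t=\eta(6N)/18$. By Lemma 1(i),

$$\sum_j\ln_+\frac{s_j}{16t}>6N>2N\ln16.$$

If $s_j>16t$, then $\lfloor\log_{16}(s_j/t)\rfloor\ge\log_{16}(s_j/(16t))$. We can therefore choose $d\le2N$ and positive integers $n_1,\dots,n_d$ with sum $2N$ such that $16^{n_j}\le s_j/t$. Let $D$ and $\mathcal F$ be given by Lemma 5.

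Next choose orthonormal and mutually $G$-orthogonal vectors $f_1,\dots,f_d$ in the spectral subspace for $(s_d^2/4,\infty)$, with $\sigma_j:=\|f_j\|_G\ge s_j/2$. For indices with $s_j>s_\infty$, take eigenvectors. If other indices remain, then $s_d=s_\infty$, and the spectral subspace for $(s_d^2/4,s_d^2]$ is infinite-dimensional. In that case, diagonalize the form $\langle\cdot,G\cdot\rangle$ on a subspace of it with the required dimension.

In the same way, (S) provides orthonormal and mutually $G$-orthogonal vectors $f_1',\dots,f_d'$ in the spectral subspace for $[0,\delta]$, where $0<\delta<s_d^2/4$. They are orthogonal and $G$-orthogonal to all the $f_j$. Define

$$\theta_j=\frac{\|f_j'\|_G^2}{\sigma_j^2},\qquad \kappa_j=\frac{2D_j}{1+2D_j},\qquad \mu_j=\frac{2D_j}{1+2\theta_jD_j},\qquad \rho_j=\kappa_j-\theta_j\mu_j.$$

Take $\delta$ so small that $\rho_j\ge1-1/(2D_j)$ for all $j$. Then $\rho_j^{-2}\le1+2/D_j$.

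*The operator.* Put $h=Rt/(1620N^{3/2})$ and $\rho=\operatorname{diag}(\rho_j)$. For $\Phi\in\mathcal F$, define

$$\Phi_h(w)=h\Phi(w/h),\qquad S(w)=\rho^{-1}\big(w-D^{-1}\Phi_h(w)\big).$$

The map $\Phi_h$ also satisfies Lemma 5(i). Since $D_j\ge4$,

$$\begin{aligned}\|\Delta S\|_D^2&\le\sum_j(D_j+2)\big(\Delta w_j-(\Delta\Phi_h)_j/D_j\big)^2\\&\le\|\Delta w\|_D^2-2\langle\Delta w,\Delta\Phi_h\rangle+4\|\Delta w\|^2+2\|\Delta\Phi_h\|_{D^{-1}}^2\ \le\ \|\Delta w\|_D^2.\end{aligned}$$

Define $P_\pm:H_2\to\mathbb R^d$ by $(P_\pm z)_j=\langle z,f_j\pm f_j'\rangle/\sigma_j$, so that $P_+P_-^*=0$. Set

$$Tz=P_+^*DP_+z+P_-^*D\big(P_-z-2S(P_+z)\big). \tag{15}$$

This map is Lipschitz continuous. It is monotone, because $S$ is non-expansive for $\|\cdot\|_D$ and hence

$$\langle\Delta z,\Delta T\rangle\ge\big(\|P_+\Delta z\|_D-\|P_-\Delta z\|_D\big)^2.$$

*Its resolvents.* Applying $P_+$ to the equation $z+\tau Tz=y$ gives

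$$(I+\tau P_+P_+^*D)P_+z=P_+y.$$

This determines $P_+z$ independently of $\Phi$. Once $S(P_+z)$ is known, $z$ solves a uniquely solvable linear equation with known coefficients. Thus each value $J_{\tau T}(y)$ can be computed from one value of $\Phi$. By Lemma 5(iii), there are $\Phi,\Phi'\in\mathcal F$ with $\|w^\Phi-w^{\Phi'}\|\ge6\sqrt N$ for which the method returns the same $\hat u$.

*Its multiplier.* Let $a=h\rho^{-1}w^\Phi$, so that $S(hw^\Phi)=a$, and put

$$v^\Phi=\sum_j\frac{a_j}{\sigma_j}\big(-\kappa_jf_j+\mu_jf_j'\big).$$

For $z=-Gv^\Phi$ we have $(P_\pm z)_j=(\kappa_j\mp\theta_j\mu_j)a_j$. In particular, $P_+z=hw^\Phi$. Formula (15) now gives

$$Tz=\sum_j\frac{2D_ja_j}{\sigma_j}\big((\kappa_j-1)f_j+(1-\theta_j\mu_j)f_j'\big)=v^\Phi.$$

So $v^\Phi$ is a multiplier. Since $\rho_j^{-2}(\kappa_j^2+\mu_j^2)\le5D_j^2$ and $d\le 2N$, Lemma 5(ii) yields

$$\|v^\Phi\|^2\le20h^2\sum_j\frac{D_j^2\,16^{n_j}}{s_j^2}\le\frac{40\cdot256^2N^3h^2}{t^2}\le R^2.$$

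The same holds for $\Phi'$. Finally, $\kappa_j\ge\rho_j$ implies

$$\|v^\Phi-v^{\Phi'}\|_G\ge h\,\|w^\Phi-w^{\Phi'}\|\ge6h\sqrt N.$$

The two resolvents are therefore at $U$-distance at least $6h\sqrt N$. For one of them, the error of $\hat u$ is at least

$$3h\sqrt N=\frac{R\,\eta(6N)}{9720\,N}.\qquad\square$$

**Corollary 1.** *Assume (S), let $R,\varepsilon>0$, and let $N_\varepsilon$ be the least positive integer $N$ such that*

$$\sum_j\ln_+\frac{Rs_j}{N\varepsilon}\le N. \tag{16}$$

*Consider all maximally monotone $T$ that have a multiplier of norm at most $R$. The least positive number of evaluations with which a deterministic method guarantees error at most $\varepsilon$ on this class lies between $10^{-4}N_\varepsilon$ and $15000N_\varepsilon$.*

**Proof.** By Lemma 1(i), condition (16) means that $R\eta(N)/N\le\varepsilon$. The upper bound is then Theorem 1. If $M$ evaluations suffice, Theorem 3 gives

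$$\frac{R\,\eta(10^4M)}{10^4M}\le10^{-4}\,\frac{R\,\eta(6M)}M\le\varepsilon,$$

so $N_\varepsilon\le10^4M$. □

## 4. Applications

We first evaluate (16). Let $A$ be compact, let $\dim H_2=\infty$, and fix $R$. In the table, the middle column is the order of $\sum_j\ln_+(s_j/t)$ as $t\to0$. The last column follows by putting $t=N\varepsilon/R$.

| Singular values | $\sum_j\ln_+(s_j/t)$ | Optimal number of evaluations as $\varepsilon\to0$ |
|---|---|---|
| $s_j\asymp j^{-p}$, $p>0$ | $t^{-1/p}$ | $\Theta(\varepsilon^{-1/(1+p)})$ |
| $s_j\asymp e^{-j}$ | $\ln^2(1/t)$ | $\Theta(\ln^2(1/\varepsilon))$ |
| rank $d$ | $d\ln(1/t)$ | $\Theta(d\ln(1/\varepsilon))$ |

The $O(1/N)$ estimates give $O(1/\varepsilon)$ evaluations in all three cases. Under (S), Lemma 1(ii) and Theorems 1 and 3 also show that a worst-case error $o(1/N)$ is attainable if and only if $A$ is compact.

The upper bound also helps for noncompact $A$ when $U$ has only a few small eigenvalues.

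**Theorem 4.** *Let $\beta\ge\alpha$, and suppose that the spectral subspace of $U$ for $[\alpha,\beta)$ has finite dimension $r$. If a multiplier of norm at most $R$ exists, then Algorithm 1, with a suitable $N$, reaches error $\varepsilon$ with at most*

$$15000\left(1+\frac{R\|A\|}{\sqrt\beta\,\varepsilon}+\frac r2\ln\frac\beta\alpha\right)$$

*evaluations.*

**Proof.** The operator $U^{-1}$ is bounded above by $\beta^{-1}I$ plus a positive operator of rank at most $r$. Hence $s_{r+1}\le t:=\|A\|/\sqrt\beta$, while $s_1\le\|A\|/\sqrt\alpha$. This gives $\sum_j\ln_+(s_j/t)\le\frac r2\ln(\beta/\alpha)$. Take

$$N=\Big\lceil\max\Big\{\frac{Rt}\varepsilon,\ \frac r2\ln\frac\beta\alpha\Big\}\Big\rceil$$

and apply Lemma 1(i) and Theorem 1. □

Both applications considered in [1] are covered by these upper bounds.

**Problem 1.** *Let $\varphi:H_2\to\mathbb R$ be convex and $R$-Lipschitz. Compute*

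$$\operatorname{prox}^U_{\varphi\circ A}(x)=\arg\min_u\Big\{\tfrac12\|u-x\|_U^2+\varphi(Au)\Big\}.$$

By the subdifferential chain rule, this is (1) with $T=\partial\varphi$. A multiplier exists for every $x$, and its norm is at most $R$. Theorem 1 therefore gives the error $R\eta(N)/N$, uniformly in $x$, from $O(N)$ evaluations of proximity operators of multiples of $\varphi$. For example, let $U=I$ and let $A$ be the embedding of the Sobolev space $H^p(0,1)$ into $L^2(0,1)$. Then $s_j\asymp j^{-p}$, and the error is $O(N^{-1-p})$.

**Problem 2.** *Let $T_1,\dots,T_m$ be maximally monotone on $H_1$. Compute $J_{U^{-1}\sum_iT_i}(x)$, assuming that it exists.*

Take $H_2=H_1^m$, $Au=(u,\dots,u)$ and $T=T_1\times\cdots\times T_m$. One cut uses one resolvent of each $T_i$, and the $s_j$ are $\sqrt m$ times the singular values of $U^{-1/2}$. Theorems 1, 2 and 4 apply with $\|A\|=\sqrt m$.

## 5. Conclusions

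We have given a method that computes the resolvent of $U^{-1}A^*TA$ with error $R\eta(N)/N$ from $O(N)$ resolvents of $T$, whenever a multiplier of norm at most $R$ exists. Under condition (S), its number of evaluations is optimal among deterministic methods, up to an absolute factor, for each individual choice of $A$, $U$ and $x$.

Three questions remain open. First, our constants are large and the auxiliary steps are expensive, so it would be useful to reach the same rate with simple updates. Second, the hard operators (15) need not be subdifferentials or products, so Theorem 3 does not establish optimality within Problems 1 and 2. Third, the lower bound does not cover randomized methods or operators that violate (S).
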